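# VLSI Circuit Sizing with a Square-Root Dependence on the Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sizes of its gates and wires determine the delay, area and power of a circuit. Chu and Wong proved a linear time bound for the Lagrangian subproblems of circuit sizing, but no bound for the sizing problem itself. We study that problem, with continuous sizes and Elmore delays, for circuits with $n$ components, depth $d$, and bounded fan-in and fan-out. For polynomially bounded size ratios, we give a randomized algorithm that meets any attainable bounds on maximum delay, area and power within a factor $1+\varepsilon$, using $\tilde O(nd/\sqrt\varepsilon)$ real operations. Conversely, we reduce an arbitrary normalized system of linear inequalities over a box, at precision $\delta$, to the sizing of a two-level circuit of identical gates, at precision about $\delta^2$. A nearly linear sizing algorithm with a smaller power of $1/\varepsilon$ would therefore improve the best known nearly linear bound for such systems. One with logarithmic dependence on $1/\varepsilon$ would solve general bounded linear programs to high precision in nearly linear time.

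**Keywords:** VLSI design, gate sizing, wire sizing, unary geometric programming, Lagrangian relaxation, coordinate methods, linear programming

## 1. Introduction

Enlarging a gate or widening a wire lowers its resistance, but it also loads the components upstream and consumes area and power. Circuit sizing balances these effects. In its usual formulations, one of maximum delay, area and power is minimized while the others are bounded.

Fishburn and Dunlop [10] recognized sizing under the Elmore model [8] as a geometric program. Sapatnekar et al. [16] solved it by general convex programming, at a cost far from linear in the circuit size. Chen, Chu and Wong [2] instead used Lagrangian relaxation. Chu and Wong [3] observed that each resulting subproblem minimizes a *unary posynomial*, a nonnegative combination of terms $x_i$, $1/x_i$ and $x_i/x_j$. They proved that greedy adjustment of single variables solves such a subproblem in $O(n\log(1/\varepsilon))$ time, provided that the size ratios are bounded and a convergence ratio $\sigma$ is bounded away from 1.

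The number of subproblems is not bounded in [3], and the runtime reported there for the complete problem, about $n^{1.7}$ at a precision of 1%, is empirical. Later, Daboul, Hähnle, Held and Schorr [5] obtained provable bounds for gate sizing through resource sharing; see also [17]. In that framework the number of subproblems grows quadratically with $1/\varepsilon$.

We ask how much precision can be obtained for the complete problem in time nearly linear in $n$, and prove two results.

- **An algorithm (theorem 2).** Consider a circuit of depth $d$ with bounded fan-in and fan-out and continuous sizes $L_i\le x_i\le U_i$. Put $R=1+\max_i\ln(U_i/L_i)$. With high probability, attainable bounds on delay, area and power can all be met within a factor $1+\varepsilon$ in time $\tilde O(ndR^{3/2}/\sqrt\varepsilon)$.
- **A matching reduction (theorem 3).** Sizing to precision $\varepsilon$ is at least as hard, up to logarithmic factors, as solving general normalized linear inequalities over a box to precision $\sqrt\varepsilon$. This holds even when $d$, $R$ and $1/(1-\sigma)$ are constants.

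For linear inequalities with $N$ nonzero coefficients and precision $\delta$, the best nearly linear bound we know is Sherman's $\tilde O(N/\delta)$ [18], refined in [12]. Unless that bound can be improved, $1/2$ is the optimal exponent of $1/\varepsilon$ for nearly linear sizing when $d$ and $R$ are polylogarithmic. To our knowledge, no earlier nearly linear sizing algorithm has an exponent below 1, even at constant depth.

Throughout, time means the number of operations on real numbers, including $\exp$, $\ln$ and drawing a uniform random number. The notation $\tilde O$ hides powers of the logarithms of the parameters.

The algorithm rests on the following class of problems.

**Definition 1.** A *curved system* consists of a box $\mathcal Y$ with sides of length at most 1 and constraints $F_j(y)\le0$, $1\le j\le m$. Each $F_j$ is twice continuously differentiable, depends only on the variables in a nonempty set $S_j$, and can be evaluated with its gradient in constant time. For some constant $k$, every $S_j$ has at most $k$ elements and every variable lies in between 1 and $k$ of these sets. Numbers $A_{ji},\mu_i\in(0,1]$ are given such that, throughout $\mathcal Y$, for all $i\in S_j$ and all vectors $\tau$,

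$$|\partial_iF_j|\le A_{ji},\qquad \partial_i^2F_j\le A_{ji},\qquad \tau^{\mathsf T}\nabla^2F_j\,\tau\ \ge\sum_{i\in S_j}\mu_iA_{ji}\tau_i^2. \tag{1}$$

**Definition 2.** Tolerances $\varepsilon_1,\dots,\varepsilon_m>0$ have *index* $K\ge1$ if $A_{ji}\le K^2\mu_i\varepsilon_j$ for all $j$ and all $i\in S_j$.

For example, a common curvature $\mu$ and a common tolerance $\varepsilon\le 1$ give $K=1/\sqrt{\mu\varepsilon}$. If the side lengths and (1) are correct only up to constant factors, rescaling $y$ and the $F_j$ restores them and changes $K$ by a constant factor.

We show that the unary form of the Elmore delay turns sizing into a short sequence of curved systems. We then solve any feasible curved system within its tolerances in time $\tilde O(mK)$.

Rates of order $\varepsilon^{-1/2}$ are classical for max-type problems with a strongly convex objective [14]. Here each constraint is strongly convex only in its own few variables, and all constraints must be met without losing a power of the dimension. Acceleration of multiplicative updates is not automatic either: smoothness relative to the entropy does not suffice [1]. Our method adjusts variables more often near a constraint whose accumulated multiplier is growing quickly. Such a multiplier is likely to double only logarithmically many times, which pays for the extra adjustments.

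Several ingredients are borrowed. These are exponential multipliers [20], accumulated lower models [15], Poisson clocks in accelerated methods [9], power substitutions that convexify monomials [13], and an outer loop over unit boxes [4]. The closest algorithmic work is that of Sidford and Tian [19], who sample coordinates by local smoothness and obtain a $1/\varepsilon$ rate for $\ell_\infty$ regression. Our splitting of linear inequalities into short ones follows the pattern of [7,11].

The paper has the following plan. Section 2 reduces sizing to curved systems, and section 3 solves them. Section 4 derives the runtime for circuits. Section 5 gives the reduction from linear inequalities and an unconditional bound for local methods.

## 2. Reduction to curved systems

Section 2.1 fixes the model. Section 2.2 expresses one improvement of a given sizing by short constraints, and section 2.3 makes these constraints curved.

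### 2.1. Delay model

We use the model of [3]. A circuit is a directed acyclic graph with $n\ge2$ components, whose in-degrees and out-degrees are bounded by a constant. A component is a gate or a wire segment, and a wire segment has exactly one predecessor. The components without predecessors are the input drivers, which we treat as gates of fixed size. The *depth* $d$ is the largest number of components on a path.

A *sizing* is a vector $x$ with $0<L_i\le x_i\le U_i$. Component $i$ has resistance $\hat r_i/x_i$ and capacitance $c_i=\hat c_ix_i+f_i$; for a gate, this is the capacitance of each input pin. A fixed load $C_i^L$ is attached to its output. All constants are nonnegative. The capacitance driven from the output of $i$ is

$$C_i(x)=C_i^L+\sum_{h:\,i\to h}c_h+\sum_{\text{wires }h:\,i\to h}C_h(x).$$

The Elmore delay of component $i$ is

$$D_i(x)=\hat r_i\frac{C_i(x)}{x_i}+\frac{\alpha_i}{x_i}+\alpha_i'.$$

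For a wire segment, $\alpha_i=\hat r_if_i/2$ and $\alpha_i'=\hat r_i\hat c_i/2$. For a gate, $\alpha_i=0$ and $\alpha'_i$ is an optional intrinsic delay.

Let $\operatorname{delay}(x)$ be the largest sum of the $D_i(x)$ along a path, and assume that it is not identically zero. Area and power are affine functions of $x$ with nonnegative coefficients. For positive budgets $\beta_1,\beta_2,\beta_3$, we minimize

$$\Phi(x)=\max\left\{\frac{\operatorname{delay}(x)}{\beta_1},\ \frac{\operatorname{area}(x)}{\beta_2},\ \frac{\operatorname{power}(x)}{\beta_3}\right\}.$$

Either of the last two terms may be omitted.

### 2.2. Sparse formulation

The area, the power and the $C_i$ may be long sums. The next lemma breaks them up.

**Lemma 1.** In time $O(n\log n)$ one can build an acyclic network with $O(n\log n)$ nodes and depth $O(\log n)$ that has the following properties. Each leaf is a nonnegative constant plus a nonnegative multiple of at most one size. Every other node is the sum of one or two nodes. Each node and each size is read $O(1)$ times. The area, the power and the $C_i$ are computed at distinct nodes, and the node $C_i$ is fed only by sizes strictly downstream of $i$.

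*Proof.* Cut every gate between its input pins and its output. This leaves a forest whose roots are gate outputs and whose other vertices are wire segments, pins and loads. List the capacitances of the latter in preorder, and append the terms of the area and of the power. Each required quantity is the sum over an interval of this list, which has length $O(n)$.

Build a balanced binary tree of sums over the list. Each required interval is a disjoint union of $O(\log n)$ intervals of tree nodes, and we add these in a separate chain. Each tree node supplies its parent directly, and supplies the chains through a balanced binary tree of one-input sums. □

We delete the nodes that are identically zero.

Fix a sizing $\bar x$ and a number $0<\eta\le1$. We look near $\bar x$ for a sizing with $\Phi\le e^{-\eta}\Phi(\bar x)$. Choose units so that this target says that delay, area and power are at most 1. At $\bar x$ they are then at most $e$. Write $\bar D_i=D_i(\bar x)$.

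There are three kinds of variables. Each variable $Y$ has a *center* $\bar Y$ and a range.

- The size $x_i$ has center $\bar x_i$ and range $[\bar x_i/e,\,e\bar x_i]\cap[L_i,U_i]$.
- A network node $X$ has center $\bar X=X(\bar x)$ and range $[\bar X/e,\,e\bar X]$. For the area and power nodes, this range is intersected with $(0,1]$.
- The shifted arrival time $a_i$ of component $i$ has center 1 and range $[1,2]$.

The constraints are

$$\text{the expression defining }X\ \le\ X\qquad\text{for each network node }X, \tag{2}$$

$$a_h+\hat r_i\frac{C_i}{x_i}+\frac{\alpha_i}{x_i}+\alpha'_i\ \le\ a_i\qquad\text{for each arc }h\to i. \tag{3}$$

For a driver $i$ we include (3) with 1 in place of $a_h$. Zero terms and unused variables are dropped.

Every constraint now reads $P\le X$. Here $P$ is a constant plus a unary posynomial with $O(1)$ terms, and the variable $X$, called the *head*, does not occur in $P$. On the given ranges $P/\bar X$ lies between two positive absolute constants.

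### 2.3. Change of variables

The usual substitution $Y\mapsto\ln Y$ makes the constraints convex but leaves flat directions. We use instead a small power of $Y$ that depends on its position in the circuit.

Form a directed graph on the sizes and network nodes. It has an arc from each network node to each of its inputs, and an arc from $x_i$ to $C_i$. By lemma 1, a path that leaves $x_i$ can next meet a size only strictly downstream of $i$, and it does so within $O(\log n)$ arcs. So the graph is acyclic and its paths have length $O(d\log n)$.

Let $q_Y$ be six times the largest number of vertices on a path ending at $Y$, and let $H=\max q_Y=O(d\log n)$. For arrival times put $q_{a_i}=2-\ell_i/d$, where $\ell_i$ is the largest number of components on a circuit path ending at $i$. Then

$$q_Y\ge q_X+6\ \text{ if }Y\text{ is an input of }X,\qquad q_{C_i}\ge q_{x_i}+6,\qquad q_{a_h}\ge q_{a_i}+\frac1d\ \text{ if }h\to i, \tag{4}$$

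and $1\le q_{a_i}\le2$. Introduce the coordinates

$$y_Y=q_Y\big((Y/\bar Y)^{1/q_Y}-1\big).$$

They range over a box with sides $O(1)$. Represent the constraint $P\le X$ by

$$F=e^{\psi-y_X}-1,\qquad\text{where}\quad\psi=q_X\big((P/\bar X)^{1/q_X}-1\big).$$

Then $F\le0$ if and only if $P\le X$. On a bounded interval, the derivative of $s\mapsto q(e^{s/q}-1)$ lies between positive constants independent of $q\ge1$. Hence, for $\varepsilon'\ge0$,

$$F\le\varepsilon'\quad\text{implies}\quad P\le(1+O(\varepsilon'))X. \tag{5}$$

In this constraint, give the head the weight $A_X=1$. For any other variable $Y$, let $A_Y$ be the fraction of $P$ contributed, at the centers, by the terms containing $Y$. Set $\mu_Y=1/d$ for arrival times and $\mu_Y=1/H^2$ for all other variables.

**Lemma 2.** With these weights, the functions $F$ satisfy (1) up to constant factors.

The calculation is in the appendix.

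**Lemma 3.** The system above has $O(n\log n)$ constraints. It has tolerances of index $K=O(d\log^{3/2}n/\sqrt\eta)$ such that the following hold.

(a) If a sizing $x^\circ$ satisfies $\max_i|\ln(x_i^\circ/\bar x_i)|\le1$ and $\Phi(x^\circ)\le e^{-\eta}\Phi(\bar x)$, then the system is feasible.

(b) The sizes $x$ of any point within the tolerances satisfy $\Phi(x)\le e^{-\eta/2}\Phi(\bar x)$.

*Proof.* For a small constant $c>0$, give (2) the tolerance $c\eta/\log n$, and give (3) the tolerance $c\eta(\bar D_i+1/d)$.

We check definition 2. For (2), $K^2=O(H^2\log n/\eta)$ suffices. For the arrival times in (3), $K^2=O(d^2/\eta)$ suffices. The variables $C_i$ and $x_i$ have weight at most $\bar D_i$ in (3), because $P\ge1$, so $K^2=O(H^2/\eta)$ suffices for them.

For (a), give each network node its value at $x^\circ$. Let $a_i$ be 1 plus the largest delay of a path ending at $i$. These values lie in their ranges and satisfy (2) and (3).

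For (b), apply (5) along the $O(\log n)$ levels of the network. The true value of each node is at most $1+O(c\eta)$ times its variable. In particular, area and power are at most $1+O(c\eta)$.

Let $\tilde D_i$ be the delay expression in (3), evaluated with the variable $C_i$. Then $D_i(x)\le(1+O(c\eta))\tilde D_i$, and (5) gives

$$\tilde D_i\le a_i-a_h+O(c\eta)(\bar D_i+1/d).$$

Sum this along a path that starts at a driver. The arrival times contribute at most 1, the $\bar D_i$ sum to at most $e$, and there are at most $d$ terms. So the delay is also at most $1+O(c\eta)$. For small $c$, all three quantities are at most $e^{\eta/2}$, which proves (b). □

## 3. Local adjustment algorithm for solving curved systems

Section 3.1 describes the algorithm. Section 3.2 shows that its multipliers remain polynomially bounded in expectation. Section 3.3 derives both the precision and the runtime from this fact.

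### 3.1. The algorithm

For $0<\delta\le1/2$, call a system *$\delta$-normal* if it satisfies definition 1 with all $\mu_i=\delta$, except that the sides of its box may be as long as $1/\delta$.

**Lemma 4.** Solving a feasible curved system within tolerances of index $K$ reduces in linear time to solving a feasible $\delta$-normal system within the common tolerance $\delta$, where $\delta=1/(3kK)$.

*Proof.* Let $[l_i,l_i']$ be the range of $y_i$, and put

$$\tilde F_j=\frac12\Big(F_j+\delta\sum_{i\in S_j,\ \mu_i<2\delta}A_{ji}(y_i-l_i)(y_i-l'_i)\Big).$$

These functions satisfy (1) with $\tilde\mu_i=\max\{\mu_i/2,\delta\}$ in place of $\mu_i$. The term added to $F_j$ is nonpositive, so feasibility is preserved. Its absolute value is at most $\delta k\cdot2\delta K^2\varepsilon_j/4\le\varepsilon_j/2$. Thus $\tilde F_j\le\varepsilon_j/4$ implies $F_j\le\varepsilon_j$.

Multiply $\tilde F_j$ by $p_j=4\delta/\varepsilon_j$, which makes its tolerance $\delta$. Use the variables $\rho_iy_i$, where $\rho_i=\tilde\mu_i/\delta\in[1,1/\delta]$. Then (1) holds with curvatures $\tilde\mu_i/\rho_i=\delta$ and with weights

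$$\frac{p_jA_{ji}}{\rho_i}\le\frac{4\delta}{\varepsilon_j}\cdot K^2\mu_i\varepsilon_j\cdot\frac{2\delta}{\mu_i}=8\delta^2K^2\le1.\qquad\square$$

From now on the system is $\delta$-normal. The algorithm is easiest to state with a continuous time parameter $t$. It is simulated exactly, one event at a time, in section 3.3.

Its state consists of a point $y\in\mathcal Y$, numbers $s_j$ and $\Lambda_j$, and a separable quadratic function $Q$. The *multiplier* of constraint $j$ is

$$\lambda_j=\exp\big(s_j+F_j(y)\big).$$

The point $y$ changes only at discrete events. The rest of the state evolves continuously by

$$\dot s_j=F_j(y),\qquad\dot\Lambda_j=\lambda_j, \tag{6}$$

$$\dot Q(u)=\sum_j\lambda_j\Big(F_j(y)+\nabla F_j(y)\cdot(u-y)+\frac\delta2\sum_{i\in S_j}A_{ji}(u_i-y_i)^2\Big). \tag{7}$$

Let $v$ minimize $Q$ over $\mathcal Y$. With sums over the constraints containing variable $i$, put

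$$g_i=\sum_j\lambda_j\,\partial_iF_j(y),\qquad G_i=\sum_j\lambda_jA_{ji},\qquad M_i=\delta\sum_j\Lambda_jA_{ji},\qquad e_i=y_i-v_i.$$

A *local adjustment* of $y_i$ does nothing if $g_ie_i\le0$. Otherwise it moves $y_i$ toward $v_i$ by the distance

$$\Delta=\min\left\{|e_i|,\ \frac{|g_i|}{4G_i}\right\}.$$

**Local adjustment algorithm** (starting point $y^0\in\mathcal Y$, horizon $T$).

S1. Let $V=\max\{0,\max_jF_j(y^0)\}$. Set $y=y^0$, $s_j=-V$, $\Lambda_j=1$ and $Q=Q_0$, where

$$Q_0(u)=\frac\delta2\sum_j\sum_{i\in S_j}A_{ji}(u_i-y^0_i)^2.$$

S2. Follow (6) and (7) for $0\le t\le T$. Constraint $j$ has a Poisson clock with instantaneous rate

$$16k\left(1+\frac{\lambda_j}{\delta\Lambda_j}\right). \tag{8}$$

When it rings, choose $i\in S_j$ uniformly at random and adjust $y_i$.

S3. Return $\bar y=T^{-1}\int_0^Ty\,dt$.

By S1, (6) and (7), the second derivative of $Q$ in coordinate $i$ is always $M_i>0$. In particular, $v$ is unique.

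### 3.2. Stability of the multipliers

**Lemma 5.** A local adjustment never increases $\sum_j\lambda_j+Q(y)$. If $g_ie_i>0$, adjusting $y_i$ decreases this quantity by at least

$$g_ie_i\min\left\{\frac12,\ \frac{M_i}{8G_i}\right\}.$$

*Proof.* Assume $g_ie_i>0$, since otherwise nothing changes. From $|g_i|\le G_i$ we get $\Delta\le1/4$. So along the move each multiplier changes by a factor of at most $e^{1/4}$. By (1), the second derivative of $\sum_j\lambda_j$ along the move is

$$\sum_j\lambda_j\big((\partial_iF_j)^2+\partial_i^2F_j\big)\le2e^{1/4}G_i\le4G_i,$$

where $G_i$ is taken before the move. The initial slope is $-|g_i|$. Hence $\sum_j\lambda_j$ falls by at least $|g_i|\Delta-2G_i\Delta^2\ge|g_i|\Delta/2$.

Up to a constant, the part of $Q$ depending on $u_i$ is $b(u_i-v_i)+M_i(u_i-v_i)^2/2$. Optimality of $v_i$ gives $be_i\ge0$. So $Q(y)$ falls by at least

$$\frac{M_i}2\big(e_i^2-(|e_i|-\Delta)^2\big)\ge\frac{M_i|e_i|\Delta}2.$$

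Use the first decrease when $\Delta=|e_i|$ and the second when $\Delta=|g_i|/(4G_i)$. □

**Lemma 6.** If the system is feasible, then $\mathbb E\sum_j\lambda_j(t)\le km/\delta$ for all $t\le T$.

*Proof.* Let $y^*$ be feasible. By (1) and Taylor's theorem, the bracket in (7) at $u=y^*$ is at most $F_j(y^*)\le0$. Therefore $Q(v)\le Q(y^*)\le Q_0(y^*)$ at all times. Define

$$W=\sum_j\lambda_j+\big(Q(y)-Q(v)\big)+\big(Q_0(y^*)-Q(v)\big).$$

All three parts are nonnegative, and

$$W(0)\le m+\frac{km}{2\delta}\le\frac{km}\delta.$$

It suffices to show that $\mathbb EW$ does not increase.

Between events, both $\sum_j\lambda_j$ and $Q(y)$ have derivative $\sum_j\lambda_jF_j(y)$. Since the minimizer $v$ is unique, the envelope theorem shows that the minimum value of $Q$ has derivative $\dot Q(v)$. By (7),

$$\dot Q(v)\ge\sum_j\lambda_jF_j(y)-\sum_ig_ie_i.$$

Consequently, between events,

$$\dot W\le2\sum_ig_ie_i. \tag{9}$$

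An event leaves $Q$ and $v$ unchanged, so lemma 5 describes its effect on $W$. Variable $i$ is adjusted at a rate of at least

$$16\sum_{j:\,i\in S_j}\left(1+\frac{\lambda_j}{\delta\Lambda_j}\right)\ge16\left(1+\frac{G_i}{M_i}\right),$$

because $G_i/M_i$ is a weighted average of the numbers $\lambda_j/(\delta\Lambda_j)$ in this sum. When $g_ie_i>0$, this rate times the decrease in lemma 5 is at least $2g_ie_i$.

Thus the expected rate of decrease due to events is at least the right side of (9). On $[0,T]$ the state and the rates have deterministic bounds. Dynkin's formula for piecewise deterministic processes [6] therefore applies. It says that $\mathbb EW(t)-W(0)$ is the expected integral of the derivative between events plus the jumps weighted by their rates. We have shown that this integrand is nonpositive. □

### 3.3. Convergence rate and runtime

Take $T=C\delta^{-1}\ln(m/\delta)$, where $C$ is a sufficiently large constant depending on $k$.

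**Lemma 7.** If the system is feasible, then with probability at least $7/8$ there are at most $400kmT$ events and

$$\max_jF_j(\bar y)\le\frac VT+\frac\delta2.$$

*Proof.* We have

$$\frac d{dt}e^{s_j}=e^{s_j}F_j(y)\le e^{s_j+F_j(y)}=\dot\Lambda_j,\qquad e^{s_j(0)}\le\Lambda_j(0).$$

So $s_j(T)\le\ln\Lambda_j(T)$. By convexity,

$$F_j(\bar y)\le\frac1T\int_0^TF_j(y)\,dt\le\frac{V+\ln\Lambda_j(T)}T. \tag{10}$$

Put $Z=m+Tkm/\delta$. Lemma 6 gives $\mathbb E\sum_j\Lambda_j(T)\le Z$, and $\ln(16Z)\le\delta T/2$ when $C$ is large. By Markov's inequality and (10), the bound on the violations fails with probability at most $1/16$.

The integral of the rate (8) over $[0,T]$ is exactly $16k(T+\delta^{-1}\ln\Lambda_j(T))$. By Jensen's inequality, the expected number of events is at most

$$16km\,(T+\delta^{-1}\ln Z)\le24kmT.$$

So the bound on the events also fails with probability at most $1/16$. □

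Lemmas 4 and 7 lead to the main result of this section.

**Theorem 1.** Given a curved system with $m$ constraints and tolerances of index $K$, there is a randomized algorithm that stops in time $O(mK\log^2(2mK))$. If the system is feasible, then with probability at least $3/4$ it returns $y\in\mathcal Y$ with $F_j(y)\le\varepsilon_j$ for every $j$.

*Proof.* Apply lemma 4 and run the local adjustment algorithm twice, starting the second run from the output of the first. Abandon a run that exceeds $400kmT$ events.

In a feasible $\delta$-normal system, every starting point has $V\le k/\delta$, by (1) and the side lengths. With probability at least $3/4$, the conclusion of lemma 7 holds for both runs. For large $C$, the first output then has violation at most 1. The second has violation at most $1/T+\delta/2\le\delta$.

It remains to simulate an event in $O(\log(2m))$ time. As long as no variable of $S_j$ changes after time $t_0$,

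$$\lambda_j(t)=\lambda_j(t_0)\,e^{(t-t_0)F_j(y)}.$$

So $s_j$ and $\Lambda_j$ have closed forms. The contribution of $j$ to each coefficient of $Q$ during this period is a fixed multiple of $\Lambda_j(t)-\Lambda_j(t_0)$. To adjust $y_i$, we therefore update only the at most $k$ constraints containing it. This gives $g_i$, $G_i$ and $v_i$, the last by clipping the minimizer of a one-variable quadratic. The integral of $y_i$ is updated at the same moment.

The clock (8) is a superposition of two clocks. One has constant rate $16k$. The other rings when $16k\delta^{-1}\ln\Lambda_j$ reaches the next point of an independent Poisson process of rate 1. Its next ringing time, possibly infinite, follows from the closed form for $\Lambda_j$. We keep all ringing times in a priority queue, and an event changes $O(1)$ of them. □

## 4. Analysis of the algorithm when applied to circuits

We now repeat the improvement of section 2 with decreasing $\eta$. Recall that $R=1+\max_i\ln(U_i/L_i)$.

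**Theorem 2.** Consider a circuit as in section 2.1, with $n$ components, depth $d$, and bounded fan-in and fan-out. For $0<\varepsilon\le1$, a randomized algorithm finds, with probability at least $1-1/n$, a sizing $x$ with $\Phi(x)\le(1+\varepsilon)\min\Phi$ in time

$$\tilde O\!\left(\frac{n\,d\,R^{3/2}}{\sqrt\varepsilon}\right).$$

The hidden factor is a power of $\log(nR/\varepsilon)$. It does not depend on the resistances, capacitances, loads or budgets.

*Proof.* As a function of $z=(\ln x_i)_i$, the quantity $\ln\Phi$ is convex, because $\Phi$ is a maximum of posynomials. Let $z^*$ minimize it, and let $\gamma=\ln\Phi(\bar x)-\ln\min\Phi$ be the gap of the current sizing. Every monomial varies by a factor of at most $e^{2R}$ over all sizings, so initially $\gamma\le2R$.

Suppose that $\gamma\ge R\eta$. By convexity, the point $\bar z+(z^*-\bar z)/R$ satisfies the hypothesis of lemma 3(a). By theorem 1 and lemma 3(b), one trial of cost $\tilde O(nd/\sqrt\eta)$ then lowers $\ln\Phi$ by at least $\eta/2$ with probability at least $3/4$. Whether it has done so can be checked in linear time.

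Work in stages $\eta=1,\frac12,\frac14,\dots$, ending with the first stage in which $R\eta\le\varepsilon/2$. Within a stage, run batches of $O(\log(nR/\varepsilon))$ independent trials. If a trial lowers $\ln\Phi$ by at least $\eta/2$, accept it and start a new batch. End the stage when a whole batch fails, or after $\lceil4R\rceil$ acceptances.

By a union bound, with probability at least $1-1/n$ no batch fails while $\gamma\ge R\eta$. In that case a stage entered with $\gamma\le2R\eta$ ends with $\gamma\le R\eta$. By induction the final gap is at most $\varepsilon/2\le\ln(1+\varepsilon)$.

A stage costs $\tilde O(Rnd/\sqrt\eta)$. The last stage has $\eta=\Theta(\varepsilon/R)$ and dominates the total. □

**Corollary 1.** Suppose that bounds on delay and power are attainable. With high probability, and within the time bound of theorem 2, one can find a sizing that exceeds them by a factor of at most $1+\varepsilon$ and whose area is at most $1+\varepsilon$ times the least area under the exact bounds. The same holds with the three quantities in any other roles.

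*Proof.* Apply theorem 2 with precision $\varepsilon/3$, and accept an area budget if the returned sizing has $\Phi\le1+\varepsilon/3$. With high probability, every tested budget at or above the optimum is accepted. The optimum is known in advance within a factor $e^{2R}$. So $O(\log(2R/\varepsilon))$ bisection steps on its logarithm find an accepted budget at most $1+\varepsilon/3$ times the optimum. Finally, $(1+\varepsilon/3)^2\le1+\varepsilon$. The other cases are identical. □

## 5. Limits on faster algorithms

We compare sizing with the following problem.

**Problem LP($\delta$).** We are given $0<\delta\le1/2$, a vector $b$, and a matrix $B$ with $N$ nonzero entries and no zero row or column. Every row of $B$ has $\ell_1$-norm at most 1. It is promised that $Bu\le b$ for some $u$ with $\|u\|_\infty\le1$. Find $u$ with $\|u\|_\infty\le1$ and $Bu\le b+\delta\mathbf1$.

Any feasible system of linear inequalities in bounded variables takes this form after shifting and scaling. A linear objective can be handled by bisection.

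### 5.1. Elementary inequalities

A *literal* is a variable or its negative. Call a system *elementary* if every inequality bounds a sum of one to four distinct literals from above by a constant in $[-1,1]$, and every literal occurs at most three times.

**Lemma 8.** Let $h=\lceil\log_2(8N/\delta)\rceil$. From an instance of LP($\delta$) one can construct, in time $\tilde O(N)$, an elementary system of size $O(Nh)$ that has a solution with entries in $[-1,1]$. For an absolute constant $c>0$, any real vector violating its inequalities by at most $c\delta/h$ yields a solution of LP($\delta$) in linear time.

*Proof.* Round the entries of $B$ toward zero to multiples of $2^{-h}$. On the box this changes each row value by at most $\delta/8$. Replace $b_j$ by $b_j'=\min\{1,b_j+\delta/8\}$. The promised solution remains feasible, and $b'_j\in[-1,1]$.

Include the inequalities $\pm u_i\le1$, and a new variable $u_0$ with $\pm u_0\le0$. After giving $u_0$ the unused weight, every row is a convex combination of literals. Expand its weights in binary. The row becomes a list of literals with weights in $\{1,\frac12,\dots,2^{-h}\}$ that sum to 1.

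Replace each use of a literal by a new variable. These variables are the leaves of a balanced binary tree rooted at the literal, with the inequality $\text{parent}-\text{child}\le0$ on each edge. The trees have depth $O(h)$.

While a row has more than one item, the number of its items of smallest weight is even. Merge two of them, $w_1$ and $w_2$, into a new variable $w$ of twice that weight. To do so, introduce two further variables and the inequalities

$$w_1+w_2-w'-w''\le0,\qquad w'-w\le0,\qquad w''-w\le0.$$

Bound the last item of row $j$ by $b'_j$. The resulting system is elementary. Exact copies and averages extend the promised solution to a solution in $[-1,1]$.

Now suppose that all violations are at most $\zeta$. Clipping the $u_i$ to $[-1,1]$ and setting $u_0=0$ moves each of them by at most $\zeta$. Each leaf is at least its literal minus $O(h\zeta)$. Each merge gives $w\ge(w_1+w_2)/2-3\zeta/2$, and merges are nested at most $h$ deep. So the clipped vector violates the original rows by at most $\delta/4+O(h\zeta)$. □

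### 5.2. Circuits for elementary systems

Call a circuit *uniform* if it has the following properties.

- It has no wire segments, and every driver has resistance 1.
- Every other gate has $\hat r=\hat c=1$, $f=0$, no intrinsic delay, and size range $[\frac12,2]$.
- Fan-in and fan-out are at most 5, and all loads lie in $[1,14]$.
- Every path has at most two gates after its driver.

**Lemma 9.** Let an elementary system have a solution with entries in $[-1,1]$, and let $0<\theta\le1/10$. In linear time one can build a uniform circuit whose minimum delay is at most $15+8\theta^2$. It has a gate $v^+$ for each variable $w_v$. For every sizing with delay at most $15+24\theta^2$, the values $w_v=\theta^{-1}\ln x_{v^+}$ violate each inequality by at most $120\theta$.

*Proof.* For each variable $w_v$, take a driver with load 10 that feeds a gate $v^+$ with load 1, which feeds a gate $v^-$ with load 2. The two gates represent the literals $w_v$ and $-w_v$. If their sizes are $e^z$ and $e^{z'}$, this path has delay

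$$10+e^z+e^{-z}+e^{z'-z}+2e^{-z'}. \tag{11}$$

For an inequality with literal set $I$ and right side $b$, take a driver with load $6-|I|-\theta b$. It feeds one pin of the gate of each literal in $I$, and also a private gate with load 14. If the private gate has size $x$, the path ending there has delay

$$6-\theta b+\sum_{\ell\in I}(x_\ell-1)+x+\frac{14}x. \tag{12}$$

On $[\frac12,2]$ we have $x+14/x\ge9$, with equality at $x=2$.

Given a solution in $[-1,1]$, give the gate of each literal $\ell$ the size $e^{\theta\ell}$, and give each private gate the size 2. Recall that $e^s\le1+s+s^2$ for $|s|\le1$. Thus (11) is at most $15+8\theta^2$ and (12) is at most $15+4\theta^2$. Every other maximal path starts at the driver of an inequality and continues through literal gates. Its delay is at most $8+4\theta^2+3e^{\theta}+e^{2\theta}<13$.

Conversely, suppose that the delay is at most $15+24\theta^2$. Applying $e^s\ge1+s$ to (11) and (12) gives

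$$-z\le z'+24\theta^2,\qquad\sum_{\ell\in I}\ln x_\ell\le\theta b+24\theta^2.$$

With $w_v=z/\theta$, the first inequality shows that every literal $\ell$ has value at most $\theta^{-1}\ln x_\ell+24\theta$. By the second, the literals in $I$ sum to at most $b+120\theta$. □

Since $(1+\theta^2)(15+8\theta^2)\le15+24\theta^2$, lemmas 8 and 9 with $\theta=\Theta(\delta/h)$ and $\varepsilon=\theta^2$ give the following theorem.

**Theorem 3.** Problem LP($\delta$) reduces in time $\tilde O(N)$ to finding a sizing with delay within a factor $1+\varepsilon$ of the minimum in a uniform circuit, where

$$n=O\big(N\log(N/\delta)\big),\qquad\varepsilon=\Theta\big(\delta^2/\log^2(N/\delta)\big).$$

Hence, for constants $a\ge1$ and $c\ge0$, an $\tilde O(n^a\varepsilon^{-c})$ sizing algorithm for uniform circuits gives an $\tilde O(N^a\delta^{-2c})$ algorithm for LP($\delta$).

The same reduction applies to any formulation that must meet an attainable delay bound within a factor $1+\varepsilon$.

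With $a=1$ and $c=1/2$, theorems 2 and 3 recover the $\tilde O(N/\delta)$ bound of [18]. Any $c<1/2$ would improve it, and $c=0$ would give high-precision linear programming in nearly linear time.

In the circuits of lemma 9, each sizable gate drives a fixed load of at least 1 and a variable load of at most 2. In the notation of [3], this gives $\phi_k\le2/3$ and $\sigma\le5/6$ for every choice of positive delay weights. So these circuits have Lagrangian subproblems solvable in $O(n\log(1/\varepsilon))$ time, although sizing them is as hard as LP($\delta$).

### 5.3. A bound for local methods

The same construction shows, without any hypothesis, that a gate size can depend on data at distance $\Omega(d/\sqrt\varepsilon)$. Distances are measured in the underlying undirected graph.

**Theorem 4.** For $d\ge3$ and $0<\varepsilon\le240^{-2}$, there are two circuits of depth at most $d$ that differ in only two loads, and a gate at distance $\Omega(d/\sqrt\varepsilon)$ from both loads, with the following property. In every sizing with delay within a factor $1+\varepsilon$ of the minimum, this gate has size above 1 in the first circuit and below 1 in the second.

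*Proof.* Put $\theta=\sqrt\varepsilon$ and $p=\lfloor1/(240\theta)\rfloor$. For $s=1$ and $s=-1$, apply lemma 9 to the equations $w_1=s$ and $w_{i+1}=w_i$ for $i<p$, each written as two inequalities. Only two loads depend on $s$.

Every sizing in question gives $|w_p-s|\le120\theta p\le1/2$. So $\ln x_{p^+}$ has the sign of $s$. The gate $p^+$ is at distance at least $p$ from the two loads.

Finally, subdivide every arc by $\lfloor(d-3)/2\rfloor$ wire segments with zero resistance, capacitance and load. This preserves all delays and multiplies distances by $\Omega(d)$. □

A method in which information crosses only a bounded number of connections per round therefore needs $\Omega(d/\sqrt\varepsilon)$ rounds. This is a bound on rounds, not on the total work of an arbitrary algorithm.

## 6. Conclusion

For circuits with bounded fan-in and fan-out and polynomially bounded size ratios, the complete continuous sizing problem under the Elmore model can be solved within a factor $1+\varepsilon$ in time $\tilde O(nd/\sqrt\varepsilon)$. The unary form identified by Chu and Wong supplies curvature to every constraint, and local adjustments at suitable rates turn that curvature into the square root. A smaller exponent in nearly linear time, even for two levels of identical gates, would give a faster algorithm for general linear inequalities.

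Our bound is nearly linear in $n$ only for shallow circuits, and we do not know whether a nonlocal algorithm can remove the factor $d$ while keeping the exponent $1/2$. The algorithm has not been tested experimentally.

## Appendix: Proof of lemma 2

Fix a constraint $P\le X$ and write $q=q_X$. Dots now denote derivatives along a line in the $y$-coordinates with direction $\tau$. Since $\ln(Y/\bar Y)=q_Y\ln(1+y_Y/q_Y)$, the first two derivatives of $\ln Y$ are

$$\xi_Y=\tau_Y\,(Y/\bar Y)^{-1/q_Y}\qquad\text{and}\qquad-\xi_Y^2/q_Y.$$

On the box, $|\xi_Y|=\Theta(|\tau_Y|)$.

For a term $t$ of $P$, let $\pi_t$ be its fraction of $P$. It stays within constant factors of its value at the centers. Let $\kappa_t$ and $\Gamma_t$ be the first and second derivatives of the logarithm of the term, and put $\omega=(P/\bar X)^{1/q}=\Theta(1)$. Differentiation gives

$$\dot\psi=\omega\sum_t\pi_t\kappa_t,\qquad\ddot\psi=\omega\Big[\sum_t\pi_t(\kappa_t^2+\Gamma_t)-\Big(1-\frac1q\Big)\Big(\sum_t\pi_t\kappa_t\Big)^2\Big], \tag{13}$$

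$$\dot F=e^{\psi-y_X}(\dot\psi-\tau_X),\qquad\ddot F=e^{\psi-y_X}\big(\ddot\psi+(\dot\psi-\tau_X)^2\big), \tag{14}$$

where $e^{\psi-y_X}=\Theta(1)$.

*Upper bounds.* If $\tau$ is the unit vector of $X$, then $\dot\psi=\ddot\psi=0$, so $|\dot F|$ and $\ddot F$ are $O(1)$. If $\tau$ is the unit vector of another variable $Y$, then $\kappa_t$ and $\Gamma_t$ are $O(1)$, and they vanish unless $t$ contains $Y$. So $|\dot F|$ and $\ddot F$ are $O(A_Y)$.

*Lower bound.* Since $q\ge1$ and $(\sum_t\pi_t\kappa_t)^2\le\sum_t\pi_t\kappa_t^2$, equation (13) gives

$$\ddot\psi\ge\omega\sum_t\pi_tE_t,\qquad\text{where}\quad E_t=\frac{\kappa_t^2}q+\Gamma_t.$$

We claim that every term satisfies

$$E_t\ge\frac18\Big(\mu_X\kappa_t^2+\sum_{Y\text{ in }t}\mu_Y\xi_Y^2\Big). \tag{15}$$

For a constant term both sides vanish. Three cases remain.

*Case 1: the term is a multiple of a variable $Y$.* Here $\kappa_t=\xi_Y$, $\mu_X=\mu_Y$ and $E_t=\xi_Y^2(1/q-1/q_Y)$. By (4), this is at least $6\xi_Y^2/H^2$ in a constraint (2), and at least $\xi_Y^2/(4d)$ in a constraint (3).

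*Case 2: the term is $\alpha_i/x_i$.* It occurs in (3), so $q\le2$. Also $\Gamma_t\ge0$. Thus $E_t\ge\kappa_t^2/2=\xi_{x_i}^2/2$.

*Case 3: the term is a multiple of $Y/Z$, with $Y=C_i$ and $Z=x_i$.* Again $q\le2$. We have $\kappa_t=\xi_Y-\xi_Z$, and (4) gives $q_Y-1\ge(q_Z+1)+4$. By the Cauchy–Schwarz inequality,

$$\frac{\xi_Y^2}{q_Y-1}\le\frac{\xi_Z^2}{q_Z+1}+\frac{\kappa_t^2}4.$$

Therefore

$$E_t\ge\frac{\kappa_t^2}2-\frac{\xi_Y^2}{q_Y}+\frac{\xi_Z^2}{q_Z}\ge\frac{\kappa_t^2}4+\frac{\xi_Y^2}{q_Y(q_Y-1)}+\frac{\xi_Z^2}{q_Z(q_Z+1)}\ge\frac{\kappa_t^2}4+\frac{\xi_Y^2+\xi_Z^2}{H^2}.$$

This proves (15). Multiplying it by $\pi_t$ and summing, we obtain a constant $c\in(0,1]$ with

$$\ddot\psi\ge c\Big(\mu_X\dot\psi^2+\sum_{Y\ne X}\mu_YA_Y\tau_Y^2\Big).$$

Finally, $\mu_X\le1$ and $\dot\psi^2+(\dot\psi-\tau_X)^2\ge\tau_X^2/2$. Substituting in (14) shows that $\ddot F$ is at least a constant times

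$$\mu_X\tau_X^2+\sum_{Y\ne X}\mu_YA_Y\tau_Y^2.$$

Since $A_X=1$, this is the last inequality of (1). □
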